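# One Sample Mean Suffices

Claude

*Autonomous unpublished manuscript*

### A Short Proof of the Formula for the Value of Data

**Abstract**

Colla Rizzi (2025) expresses the value of a dataset for prediction in closed form, up to an error $O(\sqrt{t/n})$, where $t$ counts training covariates and $n$ counts observations. This paper proves that theorem by computing the variance of one sample mean. The proof uses no posterior formula, no matrix inverse and no concentration of sample covariances. It gives an error of at most $2t/n$, and it works with or without the Gaussian approximation of the original. A separate scalar argument shows that, under that approximation, the value lies between the closed form at $n-t-1$ observations and the closed form at $n$.

**JEL Classification:** C11, D83.

**Keywords:** Value of data, Prediction, Bayes risk, Omitted covariates.

## 1 Introduction

A firm that sells predictions can collect records on more individuals, or more attributes of each. Whether large data holdings protect incumbents depends on how these two investments interact. Colla Rizzi (2025) studies the question in a Bayesian linear model. His main theorem (Proposition 2 there) values $n$ observations, a set $\mathcal T$ of $t$ training covariates and a set $\mathcal P$ of prediction covariates at

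$$
V(n,\mathcal T,\mathcal P)=\sum_{k\in\mathcal P\cap\mathcal T}\frac{s_k}{1+\lambda/s_k}+O\Big(\sqrt{t/n}\Big),
\qquad
\lambda=\frac{1-\sum_{k\in\mathcal T}s_k}{n},
\tag{1}
$$

where $s_k$ is the variance of covariate $k$. His results on economies of scope and complementarity are read off this formula.

The original proof approximates the omitted covariates by Gaussian noise, computes the multivariate posterior, and identifies its mean with a ridge estimator. It then replaces the sample covariance matrix inside that estimator by its expectation. This last step requires carrying a bound in probability through a matrix inverse and an expectation while $\lambda\to0$, and it is only sketched.

I show that the optimal estimator need not be computed at all. Covariate $k$ is worth at most $s_k$, its value when its parameter is known. A firm that estimates the parameter by a sample mean loses at most $2/n$ of this, and the optimal firm loses no more. The $k$th term of the sum in (1) also lies in $[s_k-2/n,\,s_k]$. Summing over $k$ proves (1), with a smaller error and without the Gaussian approximation (Proposition 1).

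The argument also reveals that the error term in (1) is wide enough to absorb the whole effect of $\lambda$. Since the economics runs through $\lambda$, I add a finer estimate that does identify it (Proposition 2). Its proof is again one-dimensional, and it recovers the original estimate for each separate parameter (Lemma 3 there) with an absolute constant. It is not needed for (1).

**Related Literature.** The model, the formula, the decomposition in Lemma 1 and the comparative statics in Section 3.3 are due to Colla Rizzi (2025). Montiel Olea et al. (2022) use a similar decomposition of posterior loss. I prove every statement that I take from these papers.

Formulas like (1) are familiar from learning curves for Gaussian process regression. Opper and Vivarelli (1999) bound Bayes errors by convexity, and Le Gratiet and Garnier (2012) obtain their asymptotics. The most elementary analysis of random-design ridge regression that I know is that of Mourtada and Rosasco (2022). For bounded covariates, they replace matrix concentration by exchangeability, the Sherman–Morrison identity and operator convexity. Breiman and Freedman (1983) compute the exact risk of least squares when infinitely many Gaussian covariates are omitted. The last two analyses both control the inverse of a random matrix, which the proof of Proposition 1 avoids.

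The estimators I use are classical. The sample mean is the projection estimator of nonparametric regression (Tsybakov 2009), also called the marginal regression estimator (Dicker 2011). The upper bound in Proposition 2 is a coordinatewise bound of Opper–Vivarelli type. The lower bound combines the partialling out of Frisch and Waugh (1933) with the inverse chi-square moment behind Breiman and Freedman's formula. The same two benchmarks appear in multiuser detection as the single-user bound and the decorrelator (Verdú 1998), and Dicker (2011, 2016) has closely related risk comparisons for equal variances. My contribution is to show that such scalar comparisons prove (1) outright.

## 2 Model Setup

### 2.1 Data-Generating Process

Fix *signals* $s_k>0$, $k\in\mathbb N$, that sum to one, and write $S(\mathcal K)\equiv\sum_{k\in\mathcal K}s_k$. The *parameters* $\beta_k\sim\mathcal N(0,1)$ and the *covariates* $x_k^i\sim\mathcal N(0,s_k)$ of individuals $i=0,1,\dots,n$ are all independent. Individual $i$ has target variable

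$$
y^i=\sum_{k\in\mathbb N}\beta_kx_k^i .
$$

The terms are orthogonal, so the series converges in $L^2$ and has variance one. Individual $0$ is the one to be predicted, and I drop that superscript.

### 2.2 Training and Prediction Datasets

Let $n\ge1$, let $\mathcal T\subset\mathbb N$ have finite size $t$, and let $\mathcal P\subseteq\mathbb N$ be arbitrary. The firm sees the training data $\boldsymbol M\equiv(y^i,\boldsymbol x^i_{\mathcal T})_{i=1}^n$ and the covariates $\boldsymbol x_{\mathcal P}$ of individual $0$. Its dataset is $\boldsymbol D\equiv(\boldsymbol M,\boldsymbol x_{\mathcal P})$. Stacking the training observations gives

$$
\boldsymbol y=\boldsymbol X_{\mathcal T}\boldsymbol\beta_{\mathcal T}+\boldsymbol\varepsilon,
\qquad
\varepsilon^i=\sum_{k\notin\mathcal T}\beta_kx_k^i .
$$

Put $\sigma^2\equiv1-S(\mathcal T)>0$ and $\lambda\equiv\sigma^2/n$.

I call this the *exact model*. The *Gaussian model*, which is Assumption 1 of Colla Rizzi (2025), replaces $\boldsymbol\varepsilon$ by a $\mathcal N(\boldsymbol 0,\sigma^2\boldsymbol I_n)$ vector independent of all parameters and covariates. In both models, $\boldsymbol\varepsilon$ is centered, has covariance $\sigma^2\boldsymbol I_n$, and is independent of $(\boldsymbol X_{\mathcal T},\boldsymbol\beta_{\mathcal T})$.[^1]

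[^1]: An estimator of $\boldsymbol\beta_{\mathcal T}$ that is linear in $\boldsymbol y$ therefore has the same variance and risk in both models. So the results for the Gaussian model also cover a firm that applies that model's posterior mean, the ridge estimator, to data from the exact model.

### 2.3 Firm's Problem

The firm minimizes expected squared error, which equals one when it has no data.

**Definition 1.** The *value of a dataset* and its *closed form* are

$$
V(n,\mathcal T,\mathcal P)\equiv1-\min_f\mathbb E\big[(y-f(\boldsymbol D))^2\big],
\qquad
F(n,\mathcal T,\mathcal P)\equiv\sum_{k\in\mathcal P\cap\mathcal T}\frac{s_k^2}{s_k+\lambda},
$$

where $f$ ranges over all measurable predictors.

## 3 Inference

### 3.1 The Optimal Predictor

Let $m_k\equiv\mathbb E[\beta_k\mid\boldsymbol M]$, and call $w_k\equiv\mathbb E[m_k^2]$ the *weight* of covariate $k$. Conditional expectation is an orthogonal projection, so

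$$
1-w_k=\min_b\ \mathbb E\big[(\beta_k-b)^2\big],
\tag{2}
$$

where $b$ ranges over all estimators computed from $\boldsymbol M$.

**Lemma 1** (Decomposition). *In both models, $V=\sum_{k\in\mathcal P\cap\mathcal T}s_kw_k$.*

Each covariate thus contributes its signal times the share of its parameter's variance that training removes. By (2), any estimator gives a lower bound on that share.

### 3.2 The Value of a Dataset

**Proposition 1** (Value of a Dataset). *In both models, for all $n$, $\mathcal T$, $\mathcal P$ and all signals,*

$$
|V-F|\le\min\Big\{1,\frac{2\,|\mathcal P\cap\mathcal T|}{n}\Big\}\le\sqrt{\frac{2t}{n}} .
$$

This is (1) with an absolute constant. The proof, in Appendix A, inserts $b=\frac1{ns_k}\sum_{i=1}^nx_k^iy^i$ into (2). The mean squared error of $b$ is of order $1/(ns_k)$, which is large for a weak covariate. But that error is multiplied by $s_k$ when the firm predicts, so weak covariates need no separate treatment.

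The next result resolves the dependence on $\lambda$. Write

$$
\phi_k(m)\equiv\frac{ms_k}{ms_k+\sigma^2},
\qquad
n_-\equiv\max\{n-t-1,\,0\},
$$

so that $\phi_k(n)=s_k/(s_k+\lambda)$.

**Proposition 2** (Effective Sample Size). *In the Gaussian model, every $k\in\mathcal T$ satisfies*

$$
\phi_k(n_-)\le w_k\le\phi_k(n).
$$

*Consequently,*

$$
\Big|w_k-\frac{s_k}{s_k+\lambda}\Big|\le\sqrt{\frac{2t}{n}}
\qquad\text{and}\qquad
\Big(1-\frac{t+1}{n}\Big)F\le V\le F .
$$

*The lower bounds on $w_k$ and $V$ also hold in the exact model.*

Relative to the closed form, the firm loses at most $t+1$ observations. For fixed signals and sets, the bounds give

$$
S(\mathcal P\cap\mathcal T)-V=(1+o(1))\,|\mathcal P\cap\mathcal T|\,\lambda
\qquad\text{as } n\to\infty .
$$

So $\lambda$ is, to first order, the loss from having to estimate each parameter used in prediction. Appendix B shows that the upper bounds can fail in the exact model.

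### 3.3 Properties of Data

For completeness, I record how the economic findings of Colla Rizzi (2025) follow. As in that paper, they are statements about $F$, with $n$ treated as a positive real number. I do not claim them for $V$ at finite $n$.

**Corollary 1** (Scale, Scope and Complementarity). *Restrict attention to sets with $\mathcal P\cap\mathcal T\ne\varnothing$.*

1. *$F$ is strictly increasing and strictly concave in $n$.*
2. *$F$ is strictly increasing and strictly supermodular in $\mathcal T$.*
3. *Let $\mathcal P\subseteq\mathcal T$, $j\notin\mathcal T$ and $c\equiv\sqrt{\sigma^2(\sigma^2-s_j)}$. The gain from adding $j$ to $\mathcal T$ rises with $n$ when $n<c/\max_{k\in\mathcal P}s_k$, and falls with $n$ when $n>c/\min_{k\in\mathcal P}s_k$.*
4. *$F$ is additive in $\mathcal P$. Prediction covariate $k$ contributes zero if $k\notin\mathcal T$. Otherwise its contribution is positive and strictly increasing in both $n$ and $\mathcal T$.*

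## 4 Conclusion

Formula (1) holds because a sample mean already captures all but $2/n$ of the value of each covariate used. The Gaussian approximation plays no part in this. It matters for the finer question of how the remaining loss depends on the omitted signal, and there the closed form is correct up to $t+1$ observations.

## References

Breiman, Leo and David Freedman (1983). "How Many Variables Should Be Entered in a Regression Equation?" *Journal of the American Statistical Association* 78.381, pp. 131–136.

Colla Rizzi, Giovanni (2025). "Opening the Black Box: A Theory of the Value of Data." Working paper, Toulouse School of Economics, version of November 5.

Dicker, Lee H. (2011). "Dense Signals, Linear Estimators, and Out-of-Sample Prediction for High-Dimensional Linear Models." arXiv:1102.2952.

Dicker, Lee H. (2016). "Ridge Regression and Asymptotic Minimax Estimation over Spheres of Growing Dimension." *Bernoulli* 22.1, pp. 1–37.

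Frisch, Ragnar and Frederick V. Waugh (1933). "Partial Time Regressions as Compared with Individual Trends." *Econometrica* 1.4, pp. 387–401.

Le Gratiet, Loic and Josselin Garnier (2012). "Regularity Dependence of the Rate of Convergence of the Learning Curve for Gaussian Process Regression." arXiv:1210.2879.

Montiel Olea, José Luis, Pietro Ortoleva, Mallesh Pai, and Andrea Prat (2022). "Competing Models." *The Quarterly Journal of Economics* 137.4, pp. 2419–2457.

Mourtada, Jaouad and Lorenzo Rosasco (2022). "An Elementary Analysis of Ridge Regression with Random Design." arXiv:2203.08564.

Opper, Manfred and Francesco Vivarelli (1999). "General Bounds on Bayes Errors for Regression with Gaussian Processes." *Advances in Neural Information Processing Systems* 11.

Tsybakov, Alexandre B. (2009). *Introduction to Nonparametric Estimation.* Springer.

Verdú, Sergio (1998). *Multiuser Detection.* Cambridge University Press.

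## A Proofs

The first two proofs together are the complete proof of (1).

**Lemma 1** (Decomposition). *In both models, $V=\sum_{k\in\mathcal P\cap\mathcal T}s_kw_k$.*

*Proof.* The best predictor is $\mathbb E[y\mid\boldsymbol D]$, and $V$ is its second moment. The $x_k$ are centered and independent of one another and of $(\boldsymbol\beta,\boldsymbol M)$. Conditioning term by term therefore gives $\mathbb E[y\mid\boldsymbol D]=\sum_{k\in\mathcal P}m_kx_k$, and these terms are orthogonal with second moments $s_kw_k$.

If $k\notin\mathcal T$, reversing the signs of $\beta_k,x_k^1,\dots,x_k^n$ preserves the joint law and leaves $\boldsymbol M$ unchanged. Hence $m_k=-m_k$, so $w_k=0$. ∎

**Proposition 1** (Value of a Dataset). *In both models, $|V-F|\le\min\{1,\,2|\mathcal P\cap\mathcal T|/n\}\le\sqrt{2t/n}$.*

*Proof.* Fix $k\in\mathcal P\cap\mathcal T$ and set

$$
b\equiv\frac1{ns_k}\sum_{i=1}^nx_k^iy^i .
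$$

Given $\boldsymbol\beta$, the products $x_k^iy^i$ are i.i.d. with mean $s_k\beta_k$. Unconditionally, $y^i-\beta_kx_k^i$ is centered, has variance $1-s_k$, and is independent of $(\beta_k,x_k^i)$. Thus $\mathbb E[(x_k^iy^i)^2]=3s_k^2+s_k(1-s_k)$. By (2),

$$
0\le s_k-s_kw_k\le s_k\,\mathbb E\big[(b-\beta_k)^2\big]
=\frac{\mathbb E[(x_k^1y^1)^2]-s_k^2}{ns_k}
=\frac{1+s_k}{n}\le\frac2n .
$$

Also,

$$
0\le s_k-\frac{s_k^2}{s_k+\lambda}=\frac{s_k\lambda}{s_k+\lambda}\le\lambda\le\frac1n .
$$

So $s_kw_k$ and $s_k^2/(s_k+\lambda)$ differ by at most $2/n$. Summing over $k$ and using Lemma 1 gives $|V-F|\le2|\mathcal P\cap\mathcal T|/n$. Finally, $V$ and $F$ lie in $[0,1]$, and $\min\{1,a\}\le\sqrt a$ for $a\ge0$. ∎

**Proposition 2** (Effective Sample Size). *For $k\in\mathcal T$, $w_k\ge\phi_k(n_-)$ in both models and $w_k\le\phi_k(n)$ in the Gaussian model, with the consequences stated in Section 3.2.*

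*Proof.* Let $\boldsymbol u\equiv(x_k^1,\dots,x_k^n)'$.

*Upper bound.* Reveal $\beta_j$ to the firm for every $j\in\mathcal T\setminus\{k\}$. This can only lower the minimum in (2). Subtracting the known terms from $\boldsymbol y$ leaves $\boldsymbol r=\beta_k\boldsymbol u+\boldsymbol\varepsilon$. In the Gaussian model, the posterior density of $\beta_k$ at $\theta$ is then proportional to

$$
\exp\Big(-\frac{\theta^2}{2}-\frac{\|\boldsymbol r-\theta\boldsymbol u\|^2}{2\sigma^2}\Big),
$$

so the posterior variance is $\sigma^2/(\sigma^2+\|\boldsymbol u\|^2)$. By Jensen's inequality,

$$
1-w_k\ge\mathbb E\Big[\frac{\sigma^2}{\sigma^2+\|\boldsymbol u\|^2}\Big]\ge\frac{\sigma^2}{\sigma^2+ns_k}=1-\phi_k(n).
$$

*Lower bound.* Assume $n\ge t+2$, since otherwise $\phi_k(n_-)=0$. Let $\boldsymbol z$ be the projection of $\boldsymbol u$ on the orthogonal complement of the other $t-1$ columns of $\boldsymbol X_{\mathcal T}$. That subspace is independent of $\boldsymbol u$ and almost surely has dimension $d=n-t+1\ge3$. Hence $\|\boldsymbol z\|^2\sim s_k\chi^2_d$. Set

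$$
b\equiv\frac{\boldsymbol z'\boldsymbol y}{\|\boldsymbol z\|^2}=\beta_k+\frac{\boldsymbol z'\boldsymbol\varepsilon}{\|\boldsymbol z\|^2}.
$$

In both models the last term is independent of $\beta_k$. Since $\mathbb E[1/\chi_d^2]=1/(d-2)$, its second moment is

$$
v\equiv\sigma^2\,\mathbb E\big[\|\boldsymbol z\|^{-2}\big]=\frac{\sigma^2}{n_-s_k}.
$$

The estimator $b/(1+v)$ therefore has mean squared error $(v^2+v)/(1+v)^2=v/(1+v)$. By (2), $w_k\ge1/(1+v)=\phi_k(n_-)$.

*Consequences.* We have

$$
\phi_k(n_-)\ge\frac{n_-}{n}\,\phi_k(n)\ge\Big(1-\frac{t+1}{n}\Big)\phi_k(n).
$$

Lemma 1 now gives the bounds on $V$. In the Gaussian model it also follows that $0\le\phi_k(n)-w_k\le\min\{1,2t/n\}\le\sqrt{2t/n}$. ∎

**Corollary 1** (Scale, Scope and Complementarity). *$F$ has properties 1–4 of Section 3.3.*

*Proof.* Write

$$
F=\sum_{k\in\mathcal P}\mathbf 1\{k\in\mathcal T\}\,g_k(\sigma^2),
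\qquad
g_k(a)\equiv\frac{ns_k^2}{ns_k+a}.
$$

For $a>0$, $g_k$ is positive, strictly increasing and strictly concave in $n$, and strictly decreasing and strictly convex in $a$. Adding $j$ to $\mathcal T$ lowers $\sigma^2$ by $s_j$. This proves parts 1 and 4 and the monotonicity in part 2.

For distinct $i,j\notin\mathcal T$, consider the second difference of the $k$th term when $i$ and $j$ are added. It is positive for $k\in\mathcal T$ by convexity, positive for $k\in\{i,j\}$ by monotonicity, and zero otherwise. This completes part 2.

For part 3,

$$
g_k(\sigma^2-s_j)-g_k(\sigma^2)=\frac{s_js_k^2}{ns_k^2+(2\sigma^2-s_j)s_k+c^2/n}.
$$

The denominator falls with $n$ for $n<c/s_k$ and rises with $n$ for $n>c/s_k$. Sum over $k\in\mathcal P$. ∎

## B Extensions

### B.1 The Role of the Gaussian Approximation

In the exact model the residual variance depends on the omitted parameters, and the firm gains from learning it. The following example shows that the order $1/n$ in Proposition 1 cannot be improved uniformly over signals. It also shows that the upper bounds of Proposition 2 need the Gaussian approximation.

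**Proposition 3** (Sharpness). *Fix positive numbers $(\rho_j)_{j\ge2}$ that sum to one. For $n\ge2$, take $s_1=1/n$, $s_j=(1-1/n)\rho_j$ for $j\ge2$, and $\mathcal T=\mathcal P=\{1\}$. In the exact model,*

$$
\liminf_{n\to\infty}\ n(V-F)>0 .
$$

*Proof.* The variable $\tau\equiv\sum_{j\ge2}\rho_j\beta_j^2$ is nonconstant, with $\mathbb E[\tau]=1$ and $\mathbb E[\tau^2]\le3$. Let $\boldsymbol u$ be the single column of $\boldsymbol X_{\mathcal T}$. Given $(\boldsymbol\beta,\boldsymbol u)$, the residuals are i.i.d. $\mathcal N(0,(1-1/n)\tau)$. Therefore

$$
Z\equiv\boldsymbol u'\boldsymbol y=\beta_1\|\boldsymbol u\|^2+\|\boldsymbol u\|\sqrt{(1-1/n)\tau}\;\xi,
$$

where $\xi$ is standard normal and independent of $(\boldsymbol\beta,\boldsymbol u)$.

Given $\boldsymbol\beta$, the $y^i$ are i.i.d. centered normal with variance $\beta_1^2/n+(1-1/n)\tau$. Thus $\hat\tau\equiv\|\boldsymbol y\|^2/n\to\tau$ in probability. Likewise $\|\boldsymbol u\|^2\to1$ in probability, since $n\|\boldsymbol u\|^2\sim\chi_n^2$. Hence

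$$
\beta_1-\frac{Z}{1+\hat\tau}\ \longrightarrow\ \frac{\tau\beta_1-\sqrt\tau\,\xi}{1+\tau}
\qquad\text{in distribution.}
$$

The left side is at most $|\beta_1|+|Z|$ in absolute value, and this bound has fourth moments bounded in $n$. So the second moments converge. By (2) and the strict form of Jensen's inequality,

$$
\limsup_{n\to\infty}\,(1-w_1)\le\mathbb E\Big[\frac{\tau}{1+\tau}\Big]<\frac12 .
$$

Since $n(V-F)=w_1-1/(2-1/n)$, the claim follows. ∎
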